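# The Price of Time Invariance for Multi-Step Koopman Predictors with Control Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based MPC requires a linear predictor over a horizon $H$. Multi-step EDMD fits this predictor directly from $N$ observables, and the result generally does not come from any time-invariant state-space model. This paper determines how many states a time-invariant model needs to compete with it. For an arbitrary nonlinear controlled system sampled from an invariant distribution, we bound the error of the best model of any order $r\ge N$ by a harmonically weighted sum of the multi-step errors. No spectral gap, mixing, or smallness condition is needed. When the multi-step errors are nondecreasing along the horizon, the worst-case ratio between the two predictors' errors at order $(1+\epsilon)N+n_x$, where $n_x$ is the plant dimension, is
$$\Theta\!\left(\frac{\log(1+\epsilon H)}{\log(1+\epsilon)}\right),$$
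uniformly in $\epsilon$ and $H$. Thus $N$ states can lose a factor of order $H$ however they are trained, $2N$ states lose only a factor of order $\log H$, and a constant factor requires an order polynomial in $H$. The upper bound rests on a new dimension count for approximate trajectories. The lower bound uses delay lines on many time scales.

## 1 Introduction

Model predictive control (MPC) of a nonlinear plant reduces to a convex quadratic program when the predicted states depend linearly on the planned inputs. Koopman methods build such predictions from a dictionary $\Psi$ of $N$ observables, usually by Extended Dynamic Mode Decomposition (EDMD) [8, 17]. The classical predictor is a linear time-invariant (LTI) model
$$\zeta_0=J\Psi(x_0),\qquad \zeta_{k+1}=A\zeta_k+Bu_k,\qquad \hat x_k=C\zeta_k. \tag{1}$$
Its *order* is the dimension of $\zeta_k$. The usual choice is $J=I$, which gives order $N$.

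Tan, Zhou, Braatz, Drgoňa and Wu [14] instead fit the condensed map
$$(\hat x_1,\dots,\hat x_H)=\mathbf E\,\Psi(x_0)+\mathbf F\,(u_0,\dots,u_{H-1}) \tag{2}$$
by least squares, with causality as the only constraint. They observe in their Remark 2 that this *multi-step EDMD* predictor gains accuracy by giving up consistency with an LTI model. That observation raises a quantitative question:

> How many states does an LTI model need in order to predict as well as multi-step EDMD does with $N$ observables?

A shift register with $(H+1)n_x$ states reproduces any predictor (2) whose $\mathbf F$ is block Toeplitz. The question is what can be achieved with an order that does not grow with the horizon.

### 1.1 Related work

Directly fitted Koopman predictors appear in [3, 14]. The analysis in [14] bounds the recursive single-step error by the one-step residual of the whole dictionary, and the multi-step error by its own population optimum. It does not bound one predictor's error by the other's.

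The closest comparison is by Somalwar, Lee, Pappas and Matni [12, 13]. For linear Gaussian systems, they characterize the asymptotic errors of single-step models, single-step models trained with a multi-step loss, and direct predictors. Their misspecified analysis has no inputs, and the order of the recursive model equals the number of measurements. Reyes Premer, Khabbazi and Kircher [10] associate a state-space model with a causal trajectory predictor by iterating its first block row.

Passing from input-output matrices to a state-space model is a realization problem [7]. The perturbation analysis in [9] assumes a true system of known order and errors that are small relative to its smallest Hankel singular value. Model reduction bounds [1, 5] use the Hankel singular values of a linear system. Here the plant is nonlinear and the errors need not be small. A logarithmic approximation factor is known for hierarchically semiseparable matrices [2], but those approximants are not time invariant.

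Two ingredients are taken from earlier work. Lemma 2 is a form of the abstract Adamyan–Arov–Krein theorem of Treil and Volberg [15]. The baseline in Proposition 1 is the projection argument of Tsitsiklis and Van Roy [16]. Proofs of both are included.

### 1.2 Contributions

Let $d_k$ be the population mean-squared error of multi-step EDMD at step $k$. Theorem 1 shows that the error of the best LTI model of order $r\ge N$ exceeds the multi-step error by at most
$$eH\,\frac{r}{r-N+1}\sum_{k=1}^H\frac{d_k}{k},$$
and refines this bound for $r$ close to $N$ and for $r$ much larger than $N$. Theorem 2 gives a lower bound that applies to every LTI model. Theorem 3 combines them into the trade-off summarized in Table 1.

To our knowledge, the best bound available from earlier arguments is linear in $H$ (Proposition 1). Both the logarithmic upper bound and its necessity are new.

**Table 1.** Worst-case ratio of the best LTI error to the multi-step EDMD error, over systems with $d_1\le\dots\le d_H$ and for $H\ge2$.

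| LTI order | Worst-case ratio |
|---|---|
| $N$ | $\Theta(H)$ |
| $(1+\epsilon)N+n_x$, with $0<\epsilon\le1$ | $\Theta(\epsilon^{-1}\log(1+\epsilon H))$ |
| $2N$ | $\Theta(\log H)$ |
| $(1+H^\theta)N+n_x$, with $2\le H^\theta\le H$ | $\Theta(1/\theta)$ |

### 1.3 Notations

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural and $e$ is Euler's number. The positive part of a symmetric matrix $Y$ is $Y_+$. The space $\ell^2$ consists of square-summable sequences $g=(g_0,g_1,\dots)$ in $\mathbb R^{n_x}$, with norm $\|g\|$. Constants hidden in $\Theta(\cdot)$ are universal.

We use the Kakutani–Fan–Glicksberg theorem [4] in the following form. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values.

## 2 Problem Formulation and Preliminaries

Consider a system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and measurable $f$. Write $z_t:=\Psi(x_t)\in\mathbb R^N$. The following assumption is in force throughout. It is implied by Assumptions 3 and 4 of [14].

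**Assumption 1.**

- The inputs are i.i.d. with mean zero and identity covariance, and are independent of $x_0\sim\mu_x$.
- The measure $\mu_x$ is invariant: $f(x_0,u_0)\sim\mu_x$.
- The observables are square integrable, and $x=E_0\Psi(x)$ with $E_0=[\,I_{n_x}\ \ 0\,]$.

### 2.1 Multi-step EDMD

The entries of $u_0,u_1,\dots$ are orthonormal in $L^2$ and orthogonal to those of $z_0$. The process $(x_t,u_t)$ is stationary. The population least-squares predictor (2) is therefore
$$\hat x_k^\star=E_kz_0+\sum_{l=0}^{k-1}G_{k-1-l}u_l,\qquad G_i:=\mathbb E[x_{i+1}u_0^\top],$$
where $E_kz_0$ is the orthogonal projection of $x_k$ onto the span of the entries of $z_0$. Define
$$d_k:=\mathbb E\|x_k-\hat x_k^\star\|^2,\qquad \mathbf{Err}_\star:=\sum_{k=1}^Hd_k .$$
This is the benchmark $\mathbf{Err}^{ms}(\mathbf E_\star,\mathbf F_\star)$ of [14].

### 2.2 Time-invariant predictors

Let $\mathbf{Err}_r$ be the infimum of $\sum_{k=1}^H\mathbb E\|x_k-\hat x_k\|^2$ over all real models (1) of order at most $r$. By orthogonality, the error of any model (1) equals
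$$\mathbf{Err}_\star+\sum_{k=1}^H\mathbb E\|(E_k-CA^kJ)z_0\|^2+\sum_{i=0}^{H-1}(H-i)\,\|G_i-CA^iB\|_F^2 . \tag{3}$$
In particular, $\mathbf{Err}_r\ge\mathbf{Err}_\star$.

Population single-step EDMD is the model with $J=I$ and $C=E_0$ in which $Az_0+Bu_0$ is the least-squares predictor of $z_1$. It provides a baseline.

**Proposition 1 (Single-step baseline).** *Population single-step EDMD satisfies $\mathbb E\|x_k-\hat x_k\|^2\le d_1+\dots+d_k$. Hence $\mathbf{Err}_N\le H\,\mathbf{Err}_\star$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Without invariance, no multiplicative comparison is possible. Take $\Psi(x)=x=(\theta,y)$ with $\theta_0=1$, $\theta_{t+1}=-\theta_t$ and $y_{t+1}=\theta_tu_t$. The multi-step predictor is exact. Its matrix $\mathbf F$ is not Toeplitz for $H\ge2$, so every LTI model has positive error.

## 3 Time-Invariant Realization of a Multi-step Predictor

If multi-step EDMD is accurate, then every window of the plant's free response or impulse response lies near the column space of $(E_0;E_1;\dots;E_H)$. That space has dimension at most $N$, but it need not be shift invariant. This section replaces it by a shift-invariant space of dimension at most $r$. The arguments are deterministic.

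### 3.1 The window residual

Let $\mathcal W=(\mathbb R^{n_x})^{H+1}$, with blocks indexed $0,\dots,H$. The $j$-th window of $g\in\ell^2$ is
$$\pi_jg:=(g_j,\dots,g_{j+H})\in\mathcal W .$$
Fix a subspace $\mathcal E\subseteq\mathcal W$ of dimension at most $N$ whose zeroth blocks fill $\mathbb R^{n_x}$. Fix $a,b\ge0$ with $a+b>0$, and set
$$c_0:=0,\qquad c_k:=a+bk\quad(k\ge1),\qquad D:=\operatorname{blkdiag}(c_0I,\dots,c_HI).$$

No nonzero vector of $\mathcal E^\perp$ is supported on block $0$, so $D$ is positive definite on $\mathcal E^\perp$. Choose a basis $\{\phi_i\}$ of $\mathcal E^\perp$ that is orthonormal for $\phi^\top D\phi$. The *window residual* is the bounded quadratic form
$$q(g):=\sum_{j\ge0}\sum_i(\phi_i^\top\pi_jg)^2,\qquad g\in\ell^2 .$$

Suppose $w\in\mathcal W$ and $v\in\mathcal E$ have the same zeroth block. Then $w-v=Dy$ for some $y$, and Bessel's inequality gives
$$\sum_i(\phi_i^\top w)^2=\sum_i(\phi_i^\top Dy)^2\le y^\top Dy=\sum_{k=1}^H\frac{\|w_k-v_k\|^2}{c_k}. \tag{4}$$
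Thus $q(g)$ is small when all windows of $g$ are close to $\mathcal E$.

### 3.2 Counting approximate trajectories

For a finite family $g^1,\dots,g^n\in\ell^2$, define
$$R:=\sum_\nu(\pi_0g^\nu)(\pi_0g^\nu)^\top,\qquad T:=\sum_\nu\sum_{j\ge0}(\pi_jg^\nu)(\pi_jg^\nu)^\top .$$
Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be the eigenvalues of the matrix $[\phi_i^\top T\phi_l]_{i,l}$, padded with zeros. Then
$$\sum_i\sigma_i=\sum_\nu q(g^\nu). \tag{5}$$

**Lemma 1 (Shift inequality).** *Let $m\ge N$ be an integer and let $\gamma\ge\sigma_{m-N+1}$. Let $\Pi$ be the orthogonal projection onto the range of $(T-\gamma D)_+$. Then $\operatorname{rank}\Pi\le m$ and*
$$\operatorname{tr}[R(I-\Pi)]\le\gamma\,(an_x+bm).$$

*Proof.* The form $T-\gamma D$ is nonpositive on a subspace of codimension at most $m-N$ in $\mathcal E^\perp$. That subspace has codimension at most $m$ in $\mathcal W$, which proves the rank bound.

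Among all orthogonal projections $P$, the projection $\Pi$ minimizes
$$\mathcal J(P):=\operatorname{tr}[T(I-P)]+\gamma\operatorname{tr}[DP]=\operatorname{tr}T-\operatorname{tr}[(T-\gamma D)P].$$
We compare it with a shifted copy. Let $\mathcal P$ be the range of $\Pi$. Let $\tilde{\mathcal P}\subseteq(\mathbb R^{n_x})^H$ be obtained by deleting the last block of every vector in $\mathcal P$, and let $\tilde\Pi$ be the orthogonal projection onto $\tilde{\mathcal P}$. Set
$$\mathcal P':=\mathbb R^{n_x}\times\tilde{\mathcal P},\qquad \Pi':=\operatorname{blkdiag}(I,\tilde\Pi).$$

For every $g$ and $j$,
$$\operatorname{dist}(\pi_jg,\mathcal P')=\operatorname{dist}\big((g_{j+1},\dots,g_{j+H}),\tilde{\mathcal P}\big)\le\operatorname{dist}(\pi_{j+1}g,\mathcal P).$$
Squaring and summing over $j$ and over the family gives
$$\operatorname{tr}[T(I-\Pi')]\le\operatorname{tr}[T(I-\Pi)]-\operatorname{tr}[R(I-\Pi)]. \tag{6}$$

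Let $t_k$ and $\tilde t_k$ be the traces of the $k$-th diagonal blocks of $\Pi$ and $\tilde\Pi$. The principal submatrix of $\Pi$ on blocks $0,\dots,H-1$ lies between $0$ and $I$, and its range is contained in $\tilde{\mathcal P}$. It is therefore at most $\tilde\Pi$, so $\tilde t_k\ge t_k$ for $k<H$. Moreover, $\dim\tilde{\mathcal P}\le\dim\mathcal P$ gives $\sum_{k<H}(\tilde t_k-t_k)\le t_H$. Since $c_k\le c_H$, it follows that
$$\sum_{k<H}c_k\tilde t_k\le\sum_{k<H}c_kt_k+c_Ht_H=\operatorname{tr}[D\Pi].$$
Consequently,
$$\operatorname{tr}[D\Pi']=\sum_{k<H}c_{k+1}\tilde t_k=\sum_{k<H}c_k\tilde t_k+a\tilde t_0+b\dim\tilde{\mathcal P}\le\operatorname{tr}[D\Pi]+an_x+bm. \tag{7}$$
Inserting (6) and (7) into $\mathcal J(\Pi)\le\mathcal J(\Pi')$ proves the lemma. ∎

Fix $r\ge N$. Call a number $\lambda_0>0$ *admissible* if
$$\lambda_0=\frac{r-N+1}{an_x+br},\qquad\text{or}\qquad (a,b)=(0,1)\ \text{ and }\ \lambda_0=\log\frac{r+1}{N}-1. \tag{8}$$

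**Proposition 2 (Dimension count).** *Let $\lambda_0$ be admissible and let $0<\lambda<\lambda_0$. If $q(g)<\lambda\|\pi_0g\|^2$ for every nonzero $g$ in a subspace $\mathcal V\subseteq\ell^2$, then $\dim\mathcal V\le r$.*

*Proof.* Otherwise we may assume $\dim\mathcal V=n:=r+1$. The hypothesis makes $\pi_0$ injective on $\mathcal V$. Choose a basis $g^1,\dots,g^n$ whose zeroth windows are orthonormal, and put $V_j:=[\pi_jg^1,\dots,\pi_jg^n]$.

*First value in (8).* We look for a weighting of $\mathcal V$ that the projection in Lemma 1 misses entirely. Let $\mathcal D$ be the set of positive semidefinite $n\times n$ matrices of trace one. For $\Sigma\in\mathcal D$, the columns of $[g^1,\dots,g^n]\Sigma^{1/2}$ form a family in $\mathcal V$ with
$$R(\Sigma)=V_0\Sigma V_0^\top,\qquad T(\Sigma)=\sum_{j\ge0}V_j\Sigma V_j^\top,\qquad \operatorname{tr}R(\Sigma)=1 .$$
By (5), $\sum_i\sigma_i\le\lambda$. Hence Lemma 1 applies to every $\Sigma$ with $m=r$ and the same constant $\gamma:=\lambda/(r-N+1)$.

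The matrix $Y(\Sigma):=(T(\Sigma)-\gamma D)_+$ is continuous in $\Sigma$ and has rank at most $r<n$. The set-valued map
$$\Sigma\longmapsto\{\Sigma'\in\mathcal D:\ Y(\Sigma)V_0\Sigma'=0\}$$
therefore has nonempty convex values and a closed graph, so it has a fixed point. At that point $\Pi R=0$, and Lemma 1 gives
$$1=\operatorname{tr}[R(I-\Pi)]\le\gamma(an_x+br)=\lambda/\lambda_0<1,$$
a contradiction.

*Second value in (8).* Use the family $g^1,\dots,g^n$ itself, for which $R$ is an orthogonal projection of rank $n$. For $N\le m\le r$, Lemma 1 with $\gamma=\sigma_{m-N+1}$ gives $n-m\le m\,\sigma_{m-N+1}$. By (5),
$$\lambda n\ge\sum_{m=N}^r\frac{n-m}{m}\ge n\Big(\log\frac nN-1\Big)=\lambda_0n,$$
again a contradiction. ∎

**Remark 2.** The bound $\sigma_{m-N+1}\ge(n-m)/m$ was suggested by the Hersch–Payne–Schiffer inequality for Steklov eigenvalues [6]. The ratio $r/(r-N+1)$ is familiar from paging with a larger cache [11]. Neither result is used in the proof.

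### 3.3 Extracting a state-space model

The subspace counted in Proposition 2 need not be shift invariant. The next lemma supplies one that is.

**Lemma 2 (Treil–Volberg [15]).** *Let $M$ and $S$ be bounded operators on a real Hilbert space. Suppose that $M$ is self-adjoint, positive and boundedly invertible, and that*
$$S^*MS\preceq M,\qquad SS^*\succeq I .$$
*Let $\lambda>0$ lie outside the spectrum of $M$, and suppose the spectral subspace of $M$ for $[0,\lambda)$ has finite dimension $n$. Then there is an $n$-dimensional $S$-invariant subspace $\mathcal K$ such that $\operatorname{dist}(g,\mathcal K)^2\le\lambda^{-1}\langle Mg,g\rangle$ for all $g$.*

*Proof.* See Appendix B. ∎

**Proposition 3 (Approximate realization).** *Let $\lambda_0$ be admissible, $0<\lambda<\lambda_0$ and $\eta>0$. There exist $n\le r$, a Schur stable $\bar A\in\mathbb R^{n\times n}$, a matrix $C\in\mathbb R^{n_x\times n}$ and a bounded linear map $L:\ell^2\to\mathbb R^n$ such that*
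$$\sum_{k=0}^H\|g_k-C\bar A^kLg\|^2\le\frac{q(g)+\eta\|g\|^2}{\lambda}\qquad\text{for all }g\in\ell^2 .$$

*Proof.* Give $\ell^2$ the equivalent norm $\|g\|_\omega^2=\sum_k\omega_k\|g_k\|^2$, where $\omega_k=1$ for $k\le H$ and $\omega_k=\min\{1,\eta/\lambda_0\}$ for $k>H$. Define a self-adjoint operator $M\succeq\eta I$ by
$$\langle Mg,g\rangle_\omega=q(g)+\eta\|g\|^2 .$$
Let $(Sg)_k=g_{k+1}$. Neither $q$ nor $\|\cdot\|$ increases under $S$, so $S^*MS\preceq M$. In the weighted inner product, $(SS^*g)_k=(\omega_k/\omega_{k+1})g_k$, so $SS^*\succeq I$.

Pick $\lambda'\in(\lambda,\lambda_0)$. Every nonzero $g$ in the spectral subspace of $M$ for $[0,\lambda')$ satisfies
$$q(g)+\eta\|g\|^2<\lambda'\|g\|_\omega^2\le\lambda'\|\pi_0g\|^2+\eta\|g\|^2 .$$
By Proposition 2, this subspace has dimension at most $r$. In particular, some point of $(\lambda,\lambda')$ is outside the spectrum of $M$. Applying Lemma 2 at that point gives an $S$-invariant subspace $\mathcal K$ of dimension $n\le r$.

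Identify $\mathcal K$ with $\mathbb R^n$. Let $\bar A=S|_{\mathcal K}$, let $Cv=v_0$, and let $L$ be the $\omega$-orthogonal projection onto $\mathcal K$. Then $v_k=C\bar A^kv$ for $v\in\mathcal K$, and $\bar A^k\to0$ because $\mathcal K\subset\ell^2$. The left side of the claimed inequality is at most $\|g-Lg\|_\omega^2$, which Lemma 2 bounds as required. ∎

## 4 Theoretical Analysis

### 4.1 Upper bound for time-invariant predictors

We apply Proposition 3 to the free response and the impulse response together. Stationarity allows the errors $d_k$ to control both.

**Theorem 1 (Time-invariant realization of multi-step EDMD).** *Let $r\ge N$.*

*(i) For all $a,b\ge0$ with $a+b>0$,*
$$\mathbf{Err}_r\le\mathbf{Err}_\star+eH\,\frac{an_x+br}{r-N+1}\sum_{k=1}^H\frac{d_k}{a+bk}.$$

*(ii) If $r+1>eN$, then*
$$\mathbf{Err}_r\le\mathbf{Err}_\star+\frac{eH}{\log\frac{r+1}{N}-1}\sum_{k=1}^H\frac{d_k}{k}.$$

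*Both bounds remain true if the infimum defining $\mathbf{Err}_r$ is restricted to models in which $A$ has spectral radius less than $\sqrt{1+1/H}$.*

*Proof.* By (8), it suffices to prove that
$$\mathbf{Err}_r-\mathbf{Err}_\star\le\frac{eH}{\lambda_0}\sum_{k=1}^H\frac{d_k}{c_k}$$
for each admissible $\lambda_0$.

*Discounting.* Let $\beta:=H/(H+1)$. For a sequence $g$, write $\bar g:=(\beta^{k/2}g_k)_{k\ge0}$. Use the construction of Section 3 with
$$\mathcal E:=\big\{(\beta^{k/2}E_k\xi)_{k=0}^H:\ \xi\in\mathbb R^N\big\}.$$
Its zeroth blocks fill $\mathbb R^{n_x}$ because $E_0=[\,I\ \ 0\,]$. Suppose that $\bar g\in\ell^2$ and that $g_{j+k}=E_k\xi_j+\delta_{j,k}$ for $j\ge0$ and $0\le k\le H$, with $\delta_{j,0}=0$. Then (4) gives
$$q(\bar g)\le\sum_{k=1}^H\frac{\beta^k}{c_k}\sum_{j\ge0}\beta^j\|\delta_{j,k}\|^2. \tag{9}$$

*The two responses.* Define the residual of the multi-step predictor started at time $j$ by
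$$\rho_{j,k}:=x_{j+k}-E_kz_j-\sum_{l=0}^{k-1}G_{k-1-l}u_{j+l}. \tag{10}$$
Then $\rho_{j,0}=0$, and stationarity gives $\mathbb E\|\rho_{j,k}\|^2=d_k$ for $k\ge1$.

For a square-integrable random vector $y$, let $y^\circ:=y-\sum_{l\ge0}\mathbb E[yu_l^\top]u_l$ be its component orthogonal to all inputs. Applying this projection to (10) gives
$$x^\circ_{j+k}=E_kz_j^\circ+\rho^\circ_{j,k}. \tag{11}$$
Next, take $j=i+1$ in (10), multiply by $u_0^\top$ and take expectations. This gives
$$G_{i+k}=E_k\,\mathbb E[z_{i+1}u_0^\top]+\Delta_{i,k},\qquad \Delta_{i,k}:=\mathbb E[\rho_{i+1,k}u_0^\top]. \tag{12}$$
Let $x^\circ=(x_k^\circ)_{k\ge0}$, and let $G^\nu$ be the sequence of $\nu$-th columns of $G_0,G_1,\dots$. Both $\mathbb E\|x_k^\circ\|^2$ and $\|G_k\|_F^2$ are at most $\mathbb E\|x_0\|^2$, so
$$W:=\mathbb E\|\overline{x^\circ}\|^2+H\sum_\nu\|\overline{G^\nu}\|^2<\infty .$$
By (11) and (12), inequality (9) applies to $x^\circ$ almost surely and to every $G^\nu$.

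*A shared error budget.* For $l<j$, stationarity gives $\mathbb E[\rho_{j,k}u_l^\top]=\Delta_{j-1-l,k}$. Orthogonality then implies
$$\mathbb E\|\rho^\circ_{j,k}\|^2+\sum_{i<j}\|\Delta_{i,k}\|_F^2\le d_k .$$
Multiply by $\beta^j$ and sum over $j\ge0$. Since $\sum_{j>i}\beta^j=H\beta^i$, we obtain
$$\sum_{j\ge0}\beta^j\,\mathbb E\|\rho^\circ_{j,k}\|^2+H\sum_{i\ge0}\beta^i\|\Delta_{i,k}\|_F^2\le(H+1)d_k .$$
Combining this with (9), and using $(H+1)\beta^k\le H$ for $k\ge1$, yields
$$\mathbb E\,q(\overline{x^\circ})+H\sum_\nu q(\overline{G^\nu})\le H\sum_{k=1}^H\frac{d_k}{c_k}. \tag{13}$$

*The model.* Take $\bar A,C,L$ from Proposition 3 and set $A:=\beta^{-1/2}\bar A$. Its spectral radius is less than $\sqrt{1+1/H}$. Since $\beta^{-H}\le e$,
$$\sum_{k=0}^H\|g_k-CA^kL\bar g\|^2\le\frac e\lambda\big(q(\bar g)+\eta\|\bar g\|^2\big). \tag{14}$$
Let $B$ have columns $L\overline{G^\nu}$. Let $Jz_0$ be the orthogonal projection of the random vector $L\overline{x^\circ}$ onto the span of the entries of $z_0$. The same projection maps $x_k^\circ$ to $E_kz_0$, so
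$$\mathbb E\|(E_k-CA^kJ)z_0\|^2\le\mathbb E\|x_k^\circ-CA^kL\overline{x^\circ}\|^2 .$$
By (3), (13) and (14), the error of $(A,B,C,J)$ exceeds $\mathbf{Err}_\star$ by at most
$$\frac e\lambda\Big(H\sum_{k=1}^H\frac{d_k}{c_k}+\eta W\Big).$$
Letting $\eta\to0$ and $\lambda\to\lambda_0$ completes the proof. ∎

### 4.2 Lower bound for time-invariant predictors

For $\epsilon\ge0$, define
$$r_\epsilon:=\lfloor(1+\epsilon)N\rfloor+n_x,\qquad \kappa_\epsilon(H):=\frac{\log(1+\epsilon H)}{\log(1+\epsilon)},$$
with the limiting value $\kappa_0(H):=H$. The function $\kappa_\epsilon$ is increasing and concave, with $\kappa_\epsilon(0)=0$ and $\kappa_\epsilon(1)=1$.

The construction uses one difference between the two predictors. If the dictionary omits a delayed input, multi-step EDMD pays only until that input falls inside the planning window. If an LTI model omits the same delay, it pays at every later step.

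**Theorem 2 (Lower bound).** *For every $\epsilon\ge0$ and $H\ge1$, there are a system and a dictionary satisfying Assumption 1 such that $d_1=\dots=d_H>0$ and*
$$\mathbf{Err}_{r_\epsilon}\ge\frac{\kappa_\epsilon(H)}{448}\,\mathbf{Err}_\star .$$
*The state and input sets are finite, and the dictionary is centered and orthonormal.*

*Proof.* All input channels are independent uniform signs.

*One block.* A block has integer parameters $m,l\ge1$ and an amplitude $\alpha\in(0,1)$. It uses two input channels $v,v'$ of its own and has output
$$y_t=\sqrt{1-\alpha}\;v_{t-m}+\sqrt\alpha\;v'_{t-m-l}.$$
It contributes the $m$ orthonormal observables $y_t,\dots,y_{t+m-1}$. All of these depend only on inputs before time $t$.

Consider the multi-step prediction of $y_k$ from time $0$.

- For $k<m$, the target is an observable, so the error is zero.
- For $k\ge m+l$, the target is a combination of planned inputs, so the error is zero.
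- For $m\le k<m+l$, the term $v_{k-m}$ is a planned input, while $v'_{k-m-l}$ is orthogonal to all observables and planned inputs. The error is $\alpha$.

*Many scales.* Define
$$m_1:=1,\qquad l_i:=\lceil2(1+\epsilon m_i)\rceil,\qquad m_{i+1}:=m_i+l_i .$$
Let $K$ be the number of indices $i\ge1$ with $m_{i+1}\le H/4$. Put $r_0:=(1+\epsilon)(H+1)+2$. Choose an integer $\Lambda\ge4r_0$ divisible by $l_1,\dots,l_K$, and set $\tau:=1/(\Lambda+H+1)$.

For each $i\le K$, take $n_i:=\Lambda/l_i$ *active* blocks with parameters $(m_i,l_i)$ and amplitude $\tau l_i$. Add one final block with parameters $(m_{K+1},H+1-m_{K+1})$ and amplitude $\tau\Lambda$. The error intervals of the different scales partition $\{1,\dots,H\}$. At every step, the block errors sum to $\tau\Lambda$.

*The state.* Let $s_t$ list the last $H+1$ values, up to time $t-1$, of all channels used so far. Choose a positive injective function $h$ on the finite range of $s_t$ with
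$$\mathbb E\,h(s_t)^2=1,\qquad \operatorname{Var}h(s_t)\le\tau\Lambda .$$
Add one more input channel $v''$. Let $x_t$ consist of all block outputs and the coordinate $v''_{t-1}h(s_t)$.

This last coordinate determines $s_t$. Hence $x_{t+1}$ is a function of $(x_t,u_t)$, and all block observables are functions of $x_t$. The law induced by uniform signs is invariant. The dictionary consists of the block observables and the last coordinate. It is centered and orthonormal, and it contains the state.

At step $k\ge1$, the best prediction of the last coordinate is $\mathbb E[h(s_0)]\,v''_{k-1}$, with error $\operatorname{Var}h(s_0)$. Therefore
$$d_1=\dots=d_H=\tau\Lambda+\operatorname{Var}h(s_0)\le2\tau\Lambda. \tag{15}$$

*The number of scales.* Since $l_i\le3(1+\epsilon m_i)$, we have $1+\epsilon m_{i+1}\le(1+\epsilon)^3(1+\epsilon m_i)$. Thus $\kappa_\epsilon(m_{i+1})\le\kappa_\epsilon(m_i)+3$, which also holds for $\epsilon=0$. Concavity and $m_{K+2}>H/4$ give
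$$\kappa_\epsilon(H)\le4\kappa_\epsilon(m_{K+2})\le4(3K+4). \tag{16}$$
If $K=0$, the theorem follows from (16) and $\mathbf{Err}_{r_\epsilon}\ge\mathbf{Err}_\star$. Assume from now on that $K\ge1$.

*A rank obstruction.* In each active block, assign the multiplicity $p_\nu=m$ to the channel $\nu=v$ and $p_\nu=l$ to the channel $\nu=v'$. Form a matrix $\mathcal M$ with columns
$$p_\nu^{-1/2}\,\big(G^\nu_{k+j}\big)_{0\le k<m_{K+1}},\qquad \nu\text{ active},\quad 0\le j<p_\nu .$$
Each column has exactly one nonzero entry, in the output coordinate of its block. For $v$, this entry is at $k=m-1-j\in[0,m)$, and its square is $(1-\tau l)/m\ge\tau$. For $v'$, it is at $k=m+l-1-j\in[m,m+l)$, and its square is $\tau$. The columns are therefore orthogonal, and $\mathcal M$ has $\sum_in_i(m_i+l_i)$ singular values that are at least $\sqrt\tau$.

We have $N=\sum_in_im_i+m_{K+1}+1$ and $n_x=\sum_in_i+2$. Hence
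$$\sum_in_i(m_i+l_i)-r_\epsilon\ \ge\ \sum_in_i(l_i-\epsilon m_i-1)-r_0\ \ge\ \frac{K\Lambda}2-r_0\ \ge\ \frac{K\Lambda}4 .$$

Take any model (1) of order at most $r_\epsilon$, and form $\hat{\mathcal M}$ in the same way from the matrices $CA^iB$. Since $CA^{k+j}B=(CA^k)(A^jB)$, its rank is at most $r_\epsilon$. The Eckart–Young theorem gives the first inequality in
$$\frac{\tau K\Lambda}4\le\|\mathcal M-\hat{\mathcal M}\|_F^2\le\sum_{i<2m_{K+1}}\|G_i-CA^iB\|_F^2 .$$
The second holds because each coefficient of channel $\nu$ occurs at most $p_\nu$ times, with squared weight $1/p_\nu$.

Since $2m_{K+1}\le H/2$, the last sum in (3) is at least $H\tau K\Lambda/8$. By (15), $\mathbf{Err}_{r_\epsilon}/\mathbf{Err}_\star\ge K/16$. Finally, (16) gives $K\ge\kappa_\epsilon(H)/28$. ∎

**Remark 3.** When $\kappa_\epsilon(H)>16$, the proof uses only the impulse response of the model. The bound then persists if $J\Psi(x_0)$ in (1) is replaced by an arbitrary function of $x_0$. Learning a different lifting of the same order cannot avoid it.

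### 4.3 Comparison of time-invariant and multi-step predictors

**Theorem 3 (The price of time invariance).** *For every $\epsilon\ge0$ and $H\ge1$,*
$$\frac{\kappa_\epsilon(H)}{448}\ \le\ \sup\frac{\mathbf{Err}_{r_\epsilon}}{\mathbf{Err}_\star}\ \le\ 10\,\kappa_\epsilon(H).$$
*The supremum is over all systems and dictionaries satisfying Assumption 1 with $d_1\le\dots\le d_H$ and $\mathbf{Err}_\star>0$. The same bounds hold without monotonicity if the denominator is replaced by $H\max_kd_k$.*

*Proof.* Theorem 2 gives the lower bound in both versions. For the upper bound, we find nonincreasing weights $w_k>0$ such that
$$\mathbf{Err}_{r_\epsilon}\le\mathbf{Err}_\star+eH\sum_{k=1}^Hw_kd_k,\qquad \sum_{k=1}^Hw_k\le3\kappa_\epsilon(H). \tag{17}$$

Suppose first that $\log(1+\epsilon)\le2$. Since $r_\epsilon-N+1\ge\epsilon N+n_x$,
$$\frac{n_x+\epsilon r_\epsilon}{r_\epsilon-N+1}=\epsilon+\frac{n_x+\epsilon(N-1)}{r_\epsilon-N+1}\le1+\epsilon .$$
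Theorem 1(i) with $(a,b)=(1,\epsilon)$ therefore allows $w_k=(1+\epsilon)/(1+\epsilon k)$. For $\epsilon=0$ these weights sum to $H$. For $\epsilon>0$,
$$\sum_kw_k\le\frac{1+\epsilon}{\epsilon}\log(1+\epsilon H)\le\big(1+\log(1+\epsilon)\big)\kappa_\epsilon(H)\le3\kappa_\epsilon(H).$$

If $\log(1+\epsilon)>2$, Theorem 1(ii) allows $w_k=2/(k\log(1+\epsilon))$. In this case $1+\log H\le\log(1+\epsilon H)$, so $\sum_kw_k\le2\kappa_\epsilon(H)$. This proves (17).

For nondecreasing $d_k$, Chebyshev's sum inequality gives $H\sum_kw_kd_k\le(\sum_kw_k)\,\mathbf{Err}_\star$. For arbitrary $d_k$, the same inequality holds with $H\max_kd_k$ in place of $\mathbf{Err}_\star$. In either case the ratio is at most $1+3e\,\kappa_\epsilon(H)\le10\,\kappa_\epsilon(H)$. ∎

At order $N$, Proposition 1 and Theorem 2 show that single-step EDMD already attains the worst-case rate. Even solving the nonconvex multi-step training problem globally would not improve that rate. Doubling the order improves it from $H$ to $\log H$.

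The logarithm comes from errors that are already large early in the horizon. It disappears when the errors grow at least linearly.

**Corollary 1.** *If $d_k/k$ is nondecreasing, then $\mathbf{Err}_{2N}\le12\,\mathbf{Err}_\star$.*

*Proof.* Chebyshev's sum inequality for the sequences $k$ and $d_k/k$ gives $H\sum_kd_k/k\le2\,\mathbf{Err}_\star$. Theorem 1(i) with $(a,b)=(0,1)$ and $r=2N$ then bounds the ratio by $1+4e<12$. ∎

## 5 Practical Guidelines

### 5.1 Choosing the order

The model order and the dictionary size can be chosen separately. The extra states in Theorem 1 require no new observables, since they are initialized linearly from $\Psi(x_0)$.

The errors $d_k$ can be estimated from the convex regressions of [14]. Through (3) and Theorem 1, they bracket the global optimum of the nonconvex order-$r$ training problem before it is attempted. The bounds also apply to a pruned dictionary, provided the state coordinates are retained.

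### 5.2 Finite data

Suppose the dictionary is orthonormal. The excess error of a predictor $\mathbf M=[\mathbf E\ \ \mathbf F]$ is then $\|\mathbf M-\mathbf M_\star\|_F^2$, where $\mathbf M_\star$ is the population optimum. Let the learned multi-step predictor $\hat{\mathbf M}$ have excess error at most $\delta>0$. Theorem 2 of [14] supplies such a $\delta$ with high probability under its boundedness assumptions.

Choose an order-$r$ model whose condensed matrix is within $\sqrt\delta$ of the smallest possible Frobenius distance to $\hat{\mathbf M}$. By the triangle inequality, its distance to $\mathbf M_\star$ is at most $\sqrt{\mathbf{Err}_r-\mathbf{Err}_\star}+3\sqrt\delta$. Its excess error is therefore at most
$$2(\mathbf{Err}_r-\mathbf{Err}_\star)+18\delta,$$
and Theorem 1 bounds the first term.

### 5.3 Scope of the results

In the proof of Theorem 1, the pair $(A,C)$ is built from $\mathbf E_\star$ alone. Given that pair, the best $B$ and $J$ solve linear least-squares problems. The construction uses a fixed-point theorem, and we make no claim about its computational cost.

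The dimensions $N$, $n_x$ and $n_u$ in Theorem 2 depend on $H$ and $\epsilon$. The price may be smaller when these dimensions are fixed. All results concern open-loop prediction under the sampling distribution.

## 6 Conclusion

This paper quantifies the trade-off between dynamical consistency and accuracy for multi-step Koopman predictors with inputs. Under an invariant sampling distribution and nondecreasing multi-step errors, the worst-case price of using an LTI model with $(1+\epsilon)N+n_x$ states is $\log(1+\epsilon H)/\log(1+\epsilon)$, up to universal constants. Most of the worst-case advantage of multi-step EDMD can be recovered by doubling the model order, but a logarithmic factor remains at every fixed multiple of $N$. Natural next questions are the sharp price for a fixed number of inputs and its counterpart for closed-loop cost.

## References

[1] V. M. Adamyan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik*, 15, 1971.

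[2] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.

[3] T. de Jong, V. Breschi, M. Schoukens and M. Lazar. Koopman data-driven predictive control with robust stability and recursive feasibility guarantees. *IEEE Conference on Decision and Control*, 2024.

[4] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.*, 3, 1952.

[5] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39, 1984.

[6] J. Hersch, L. E. Payne and M. M. Schiffer. Some inequalities for Stekloff eigenvalues. *Arch. Rational Mech. Anal.*, 57, 1974.

[7] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

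[8] M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 2018.

[9] S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722, 2018.

[10] L. D. Reyes Premer, A. J. Khabbazi and K. J. Kircher. Indirect data-driven predictive control and the state-space predictor. arXiv:2602.10936, 2026.

[11] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28, 1985.

[12] A. Somalwar, B. D. Lee, G. J. Pappas and N. Matni. Learning with imperfect models: When multi-step prediction mitigates compounding error. arXiv:2504.01766, 2025.

[13] A. Somalwar, B. D. Lee, G. J. Pappas and N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.

[14] W. G. Y. Tan, L. Zhou, R. D. Braatz, J. Drgoňa and L. Wu. A least-squares multi-step Koopman operator for model predictive control. arXiv:2601.11901, 2026.

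[15] S. Treil and A. Volberg. A fixed point approach to Nehari's problem and its applications. *Operator Theory: Advances and Applications*, 71, 1994.

[16] J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Trans. Neural Networks*, 12, 2001.

[17] M. O. Williams, I. G. Kevrekidis and C. W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.*, 25, 2015.

## Appendix A: Proof of Proposition 1

Let $P_j$ be the componentwise orthogonal projection onto the closed span of the entries of $z_j,u_j,u_{j+1},\dots$. By stationarity,
$$P_jz_{j+1}=Az_j+Bu_j,\qquad \mathbb E\|x_k-P_jx_k\|^2=d_{k-j}\quad(j<k).$$
Also $P_ju_l=u_l$ for $l\ge j$. Hence the recursive prediction is $\hat x_k=P_0P_1\cdots P_{k-1}x_k$.

For any square-integrable $y$, the vectors $x_k-P_jx_k$ and $P_j(x_k-y)$ are orthogonal, so
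$$\mathbb E\|x_k-P_jy\|^2\le d_{k-j}+\mathbb E\|x_k-y\|^2 .$$
Applying this for $j=0,\dots,k-1$ gives $\mathbb E\|x_k-\hat x_k\|^2\le d_k+\dots+d_1$. Summing over $k\le H$ proves the second claim. ∎

## Appendix B: Proof of Lemma 2

We follow the fixed-point method of [15], which goes back to Iokhvidov and Ky Fan.

The condition $S^*MS\preceq M$ says that $M^{1/2}SM^{-1/2}$ is a contraction. Its adjoint is then a contraction too, which gives $SM^{-1}S^*\preceq M^{-1}$. Put
$$\Xi:=M^{-1}-\lambda^{-1}I,\qquad Z:=S^* .$$
Since $SS^*\succeq I$, we have $Z^*\Xi Z\preceq\Xi$. Thus $Z$ preserves the cone $\mathcal C:=\{\phi:\langle\Xi\phi,\phi\rangle\le0\}$.

The operator $\Xi$ is invertible. Let $\mathcal H_+$ and $\mathcal H_-$ be its positive and negative spectral subspaces, so that $\dim\mathcal H_+=n$. In the equivalent norm $|\phi|^2:=\langle|\Xi|\phi,\phi\rangle$, the cone is
$$\mathcal C=\{\phi:\ |\phi_+|\le|\phi_-|\}.$$

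Let $\mathcal B$ be the set of contractions $X:\mathcal H_-\to\mathcal H_+$ for this norm. It is convex and compact in the weak operator topology. The graph of each $X\in\mathcal B$ lies in $\mathcal C$. Conversely, every linear subspace of $\mathcal C$ is the graph of a partially defined contraction, which extends to an element of $\mathcal B$.

It follows that for each $X\in\mathcal B$ there is an $X'\in\mathcal B$ with $Z(\operatorname{graph}X)\subseteq\operatorname{graph}X'$. In block form, this condition reads
$$Z_{+-}+Z_{++}X=X'(Z_{--}+Z_{-+}X).$$
For fixed $X$, its solutions $X'\in\mathcal B$ form a nonempty convex set. Since $\mathcal H_+$ is finite dimensional, the weak and strong operator topologies agree on $\mathcal B$. Both sides are therefore jointly continuous on $\mathcal B\times\mathcal B$, and the solution map has a closed graph.

The fixed-point theorem now gives an $X\in\mathcal B$ whose graph $\mathcal L$ is $Z$-invariant. This graph is closed, has codimension $n$, and lies in $\mathcal C$. Let $\mathcal K:=\mathcal L^\perp$ in the original inner product. Then $\mathcal K$ is $S$-invariant and has dimension $n$. For every unit vector $\phi\in\mathcal L$,
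$$\langle g,\phi\rangle^2\le\langle Mg,g\rangle\,\langle M^{-1}\phi,\phi\rangle\le\lambda^{-1}\langle Mg,g\rangle .$$
The supremum of the left side over such $\phi$ is $\operatorname{dist}(g,\mathcal K)^2$. ∎
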